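# The Cost of the Initial Phase of the EXP3 Algorithm in Stochastic Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

EXP3ELM combines EXP3 with arm elimination. Seldin et al. [2012a] proposed it for achieving regret of order $\ln(1/\delta)/\Delta$ in stochastic bandits with gap $\Delta$ and confidence parameter $\delta$, and analyzed a variant with a reduced learning rate. We show that the reduction cannot be dropped. Take a fixed number of arms with means in $[1/4,3/4]$, a unique best arm, gaps of order $\Delta\to0$, and $\delta$ polynomial in $\Delta$. Then the total regret of EXP3ELM is of exact order $\Delta^{-2}$ in probability. For equal gaps we identify the critical learning rate at which the regret jumps to this order. The underlying lower bound also applies to EXP3++ with any gap estimator, and shows that its regret bound must contain a term of order at least $\Delta^{-2}$.

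## 1. Introduction

EXP3 samples arms from a Gibbs distribution over importance-weighted rewards, mixed with uniform exploration [Auer et al., 2002b]. It was designed for adversarial bandits, but it is also a building block of algorithms intended for stochastic ones.

Seldin et al. [2012b] compared EXP3 with UCB1 [Auer et al., 2002a] in stochastic environments. By round $t$, exploration makes EXP3 play an arm with gap $\Delta$ about $\sqrt t$ times, whereas UCB1 plays it about $(\ln t)/\Delta^2$ times. This suggests that EXP3 is competitive throughout an "initial phase" of roughly $\Delta^{-4}$ rounds.

To remain competitive afterwards, Seldin et al. [2012a] added an elimination rule and called the result EXP3ELM. Their Theorem 3 states a regret bound of order $K\ln(K/\delta)\sum_a1/\Delta_a$, where $K$ is the number of arms. The theorem concerns a variant, EXP3ELMC, with a smaller learning rate and a deterministic elimination threshold. These changes were made for the analysis, and the smaller rate was reported to hurt performance in practice.

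The initial phase reappears in EXP3++ [Seldin and Slivkins, 2014]. In the analysis of Seldin and Lugosi [2017] it contributes an additive term $\tilde O(\sum_aK/\Delta_a^3)$. We know of no earlier lower bound showing that a power of $1/\Delta$ above one is necessary for either algorithm.

We show that the main cost of the initial phase comes from the Gibbs distribution. A small Gibbs weight is a convex function of the arm's score, so noise in the score raises the weight on average. Importance weighting makes this noise larger when the weight is smaller. As a result, a suboptimal arm is played about $1/\Delta$ times more often than exploration alone would require.

### 1.1. Summary of the Main Contributions

The lower bounds below concern arms with means in $[1/4,3/4]$.

Theorem 1 bounds the cost of the initial phase from below. Suppose that $K-1$ arms have gap $\Delta$. Then EXP3 and EXP3++ suffer their worst-case regret $\Omega(\sqrt{KT\ln K})$ at every horizon $T$ between the orders $K\ln K/\Delta^2$ and $K/(\Delta^4\ln K)$. Theorem 3 gives a complementary upper bound for EXP3 and EXP3ELM.

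Theorem 4 determines the total regret of EXP3ELM for fixed $K$, small gaps, and a wide range of confidence levels. It is of order $\sum_a\Delta_a^{-2}$. For equal gaps, the theorem also gives the critical learning rate with its exact constant.

Theorem 5 shows that no deterministic threshold can replace the reduction of the learning rate. It holds for two Bernoulli arms and $\delta$ below a fixed power of $\Delta$, even if the threshold is chosen with knowledge of $\Delta$.

## 2. Problem Setting and Definitions

There are $K\ge2$ arms. In round $t$ the algorithm plays $A_t$ and receives an independently drawn reward $R_t\in[0,1]$ with mean $R(A_t)$. Let $a^*$ be a best arm and $\Delta_a=R(a^*)-R(a)$. The smallest and largest positive gaps are $\Delta_{\min}$ and $\Delta_{\max}$. Let $N_t(a)$ be the number of plays of $a$ in the first $t$ rounds, and define
$$\mathrm{Reg}_t=\sum_a\Delta_aN_t(a),\qquad H=\sum_{a:\Delta_a>0}\Delta_a^{-2}.$$
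The total regret $\mathrm{Reg}_\infty$ is the quantity estimated in the proof of Theorem 3 of Seldin et al. [2012a].

We write $\mathbb E_t$ for expectation given the history before round $t$. The letters $c,C$ denote positive absolute constants that may change from line to line. The constant $C_\alpha\ge1$ depends only on $\alpha$.

## 3. Algorithms

All the algorithms we study follow one template.

> Start with all arms in the active set $\mathcal A_1$ and with $\hat R_0=0$. In round $t$:
>
> 1. For $a\in\mathcal A_t$ set
> $$\rho_t(a)=\frac{e^{\eta_t\hat R_{t-1}(a)}}{\sum_{b\in\mathcal A_t}e^{\eta_t\hat R_{t-1}(b)}},\qquad \pi_t(a)=\Big(1-\sum_{b\in\mathcal A_t}\varepsilon_t(b)\Big)\rho_t(a)+\varepsilon_t(a).$$
> 2. Play $A_t\sim\pi_t$. Set $g_t(a)=Y_t\mathbb I\{A_t=a\}/\pi_t(a)$ and $\hat R_t=\hat R_{t-1}+g_t$.
> 3. Choose a nonempty $\mathcal A_{t+1}\subseteq\mathcal A_t$ using the history.

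For inactive arms, $\rho_t$, $\pi_t$ and $g_t$ are zero. There are two forms, each with a parameter $\gamma\in(0,1]$.

- **Reward form.** Here $Y_t=R_t$ and $\varepsilon_t(a)=\varepsilon_t=\min\{1/K,\gamma/\sqrt t\}$. The learning rate is $\eta_t=\varepsilon_{t-1}$, with $\eta_1=\varepsilon_1$.
- **Loss form.** Here $Y_t=R_t-1$ and $\eta_t=\gamma/\sqrt t$. The rates $\varepsilon_t(a)\in[0,\min\{1/(2K),\eta_t\}]$ are arbitrary functions of the past.

Let $\hat a_t$ maximize $\hat R_t$ over $\mathcal A_t$, and let $V_t(a)=\sum_{s\le t}1/\pi_s(a)$. The **variance rule** removes $a$ when
$$\hat R_t(\hat a_t)-\hat R_t(a)>\sqrt{B\,(V_t(\hat a_t)+V_t(a))}.\tag{1}$$
A **threshold rule** replaces the right side by a deterministic $h_t\in[0,\infty]$.

| Algorithm | Form | $\gamma^2$ | Elimination |
|---|---|---|---|
| EXP3 | reward | $(\ln K)/K$ | none |
| EXP3ELM | reward | $(\ln K)/K$ | variance rule, $B=4(e-2)(2\ln K+\ln\frac2\delta)$ |
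| EXP3ELMC | reward | $1/(\bar CK)$ | $h_t=2\sqrt{\bar CKt}$ |
| EXP3++ | loss | $(\ln K)/(4K)$ | none |

Here $\bar C=4(e-2)e^2\ln(4K/\delta)$. EXP3ELMC also caps $\varepsilon_t$ at $1/(2K)$, which has no effect for small $\delta$.

Define
$$n_t=\gamma\sqrt t,\qquad \Lambda=\ln K+\gamma^2K,\qquad t_0=\lceil4\gamma^2K^2\rceil+1.$$
In every round, either $\pi_t\ge\rho_t/2$ or $\pi_t\ge1/(2K)$ on $\mathcal A_t$. From this and the definitions,
$$\sum_{a\in\mathcal A_t}\frac{\rho_t(a)}{\pi_t(a)}\le2K,\qquad \eta_tg_t(a)\le\sqrt2,\qquad\sum_{s\le t}\eta_s\le3n_t.\tag{2}$$
For $t\ge t_0$ we also have
$$\pi_t\ge\frac{\rho_t}2,\qquad \frac{\gamma}{\sqrt t}\le\eta_t\le\frac{\sqrt2\,\gamma}{\sqrt t},\qquad 1-\frac1t\le\frac{\eta_{t+1}}{\eta_t}\le1.\tag{3}$$

## 4. Analysis

**Theorem 1** *Consider either form with any elimination rule, and a suboptimal arm $a$ with $R(a)\in[1/4,3/4]$. For every $\alpha\in(0,1)$ there is $C_\alpha$ such that, if*
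$$\frac{C_\alpha\Lambda}{\Delta_a}\le n_T\le\frac1{C_\alpha\Delta_a^2},\tag{4}$$
*then*
$$\mathbb P\{a\in\mathcal A_T\ \text{ and }\ \Delta_aN_T(a)<c\,n_T\}\le\alpha.$$

An arm that survives to the end of the window (4) is therefore played $\Omega(\Delta_a^{-3})$ times. The proof rests on the following lemma. It says that within the window, the Gibbs weight is rarely as small as the exploration rate.

**Lemma 2** *In the setting of Theorem 1, let $J\ge2$ and $CJ\Lambda/\Delta_a\le n_T\le c\alpha^3/(J\Delta_a^2)$. With probability at least $1-\alpha$, at most $\alpha T$ rounds $t\in(T/2,T]$ satisfy both $a\in\mathcal A_t$ and $\rho_t(a)\le J\gamma/\sqrt T$.*

Seldin et al. [2012b, Section 3] suggested that an arm with $\Delta_a>1/n_t$ might have Gibbs weight $O(\varepsilon_t)$ in most rounds. Lemma 2 shows that the opposite holds when $\Lambda/\Delta_a\ll n_t\ll\Delta_a^{-2}$.

For the upper bound, let $\tau_a\le\infty$ be the last round in which $a$ is active, and let $\tau_*=\tau_{a^*}$.

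**Theorem 3** *Consider the reward form with a unique best arm, and put*
$$\Gamma=H+\gamma^{-2}\sum_{a\ne a^*}\Delta_a^{-1}+K\Lambda.$$
*Without elimination, $\mathbb E\,\mathrm{Reg}_T\le C\Gamma+2n_T\sum_a\Delta_a$ for all $T$. With the variance rule and $B\ge1$,*
$$\mathbb E\,\mathrm{Reg}_{\tau_*}\le C\Big(\Gamma+B\sum_{a\ne a^*}\Delta_a^{-1}\Big).$$

It remains to decide whether elimination removes an arm before it incurs the cost in Theorem 1. The answer depends on $\gamma^2B$. Define
$$w_K(y)=K+\int_0^1\Big(e^{y\sqrt u}+(K-1)e^{-y\sqrt u}\Big)du,\qquad\kappa_K=\max_{y>0}\frac{y^2}{w_K(y)}.$$
Since $K+\frac34e^{y/2}\le w_K(y)\le2K+e^y$, we have $(\ln K)^2/(3K)\le\kappa_K\le C(\ln K)^2/K$. Numerically, $\kappa_2\approx0.80$.

Along a sequence of problems, we write $\mathrm{Reg}_\infty\asymp H$ if for every $\alpha\in(0,1)$ there is $C_\alpha$ with
$$\liminf\mathbb P\{H/C_\alpha\le\mathrm{Reg}_\infty\le C_\alpha H\}\ge1-\alpha.$$

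**Theorem 4** *Fix $K$. Run the reward form with the variance rule along a sequence of problems and parameters $(\gamma,B)$. Assume that each problem has a unique best arm and means in $[1/4,3/4]$, and that*
$$\Delta_{\max}\to0,\qquad B\Delta_{\max}\to0,\qquad \frac{B}{(\ln\ln(1/\Delta_{\min}))^2}\to\infty.\tag{5}$$

*(a) If $\gamma^2B\ge104$, then $\mathrm{Reg}_\infty\asymp H$. In particular, this conclusion holds for EXP3ELM.*

*(b) Suppose that all positive gaps equal $\Delta$ and that $\gamma^2B\to\kappa\in(0,\infty)$. If $\kappa>\kappa_K$, then $\mathrm{Reg}_\infty\asymp H$. If $\kappa<\kappa_K$, then $\mathrm{Reg}_\infty=O(B/\Delta)$ with probability tending to one, with a constant depending on $K$ and $\kappa$.*

Condition (5) holds, for example, when all positive gaps are of order $\Delta\to0$ and $\delta=\Delta^r$ for a fixed $r>0$. The learning rate of EXP3ELMC, combined with the value of $B$ in EXP3ELM, gives $\kappa=1/(e^2K)<\kappa_K$. Thus the learning rates of the two algorithms lie on opposite sides of the transition.

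The last theorem treats threshold rules.

**Theorem 5** *There are absolute constants $c,C$ with the following property. Run the reward form with any threshold rule on two Bernoulli arms with means $1/2+\Delta$ and $1/2$, where $0<\Delta\le c$. If the best arm is removed with probability at most $\delta\le\Delta^Ce^{-C/\gamma^2}$, then*
$$\mathbb P\{\mathrm{Reg}_\infty\ge c/\Delta^2\}\ge1/2.$$

For $\delta\le\Delta^{2C}$, avoiding this conclusion requires $\gamma^2<2C/\ln(1/\delta)$. Up to a constant, this is the learning rate of EXP3ELMC.

### 4.1. Proofs

We prove Theorem 1 and Lemma 2 here. Theorems 3–5 are proved in the supplementary material.

Let $\nu_a=\mathbb E[Y_t\mid A_t=a]$, so that $\nu_{a^*}-\nu_a=\Delta_a$. Define the martingale
$$M_t(a)=\sum_{s\le t\wedge\tau_a}(g_s(a)-\nu_a).$$
The first lemma uses the usual potential argument for EXP3 [Auer et al., 2002b; Bubeck and Cesa-Bianchi, 2012].

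**Lemma 6** *For every arm $a$ and $T\ge t_0$, we have $\mathbb E|M_T(a)|\le CT(\Delta_a+\Lambda/n_T)$.*

**Proof** Let $F_t(x)=\eta_t^{-1}\ln\big(K^{-1}\sum_{b\in\mathcal A_t}e^{\eta_tx(b)}\big)$, so that $F_1(0)=0$. Removing arms decreases this function. By the power mean inequality, so does lowering the learning rate. Hence $F_{t+1}\le F_t$.

Since $e^u\le1+u+u^2$ for $u\le\sqrt2$,
$$F_t(\hat R_t)-F_t(\hat R_{t-1})\le\langle\rho_t,g_t\rangle+\eta_t\langle\rho_t,g_t^2\rangle.$$
An active arm satisfies $\hat R_t(a)\le F_t(\hat R_t)+(\ln K)/\eta_t$. Summing up to $T\wedge\tau_a$ gives
$$M_T(a)\le\Delta_aT+\frac{\ln K}{\eta_T}+\sum_{t\le T\wedge\tau_a}\langle\rho_t,g_t-\nu\rangle+\sum_{t\le T}\eta_t\langle\rho_t,g_t^2\rangle.$$
By (2), the first sum is a martingale with variance at most $2KT$, and the second has expectation at most $6Kn_T$. Each of $(\ln K)/\eta_T$, $\sqrt{KT}$ and $Kn_T$ is at most $\Lambda T/n_T$. Finally, $\mathbb E|M_T(a)|=2\,\mathbb E[M_T(a)_+]$ because $M_T(a)$ has mean zero. ■

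For the rest of this section, fix $a$ as in Theorem 1 and write $\Delta=\Delta_a$, $\eta=\gamma/\sqrt T$ and $x_t=\rho_t(a)$. Note that $n_T=\eta T$. If $n_T\ge C\Lambda/\Delta$ with $C$ large, then $T/2\ge t_0$, and for $t\in(T/2,T]$,
$$K\eta\le\Delta/C,\qquad \frac{\ln K}T\le\eta\Delta,\qquad\eta\le\eta_t\le2\eta,\qquad\varepsilon_t(a)\le2\eta.\tag{6}$$

The next lemma measures how much the noise raises the Gibbs weight.

**Lemma 7** *Let $n_T\ge C\Lambda/\Delta$. For the rounds $t\in(T/2,T]$ in which $a$ is active, there are martingale differences $\zeta_t$ with $\mathbb E_t\zeta_t^2\le C\eta^2x_t$ such that, whenever $a\in\mathcal A_{t+1}$,*
$$x_{t+1}-x_t\ge\frac{\eta^2}{256}\mathbb I\{x_t>2\eta\}-C\eta\Delta x_t+\zeta_t.\tag{7}$$

**Proof** Put $u_b=\eta_tg_t(b)$, $v_b=e^{u_b}-1$ and $Z=1+\langle\rho_t,v\rangle$. Before the learning rate and the active set change, the updated weight of $a$ is $x^+=x_t(1+v_a)/Z$.

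At most one $v_b$ is nonzero, and $|v_b|\le3|u_b|$. Hence $|Z-1|\le12\eta\le1/2$. Using $1/Z\ge2-Z$, we get
$$x^+\ge x_t\big(1+v_a-\langle\rho_t,v\rangle-x_tv_a^2\big).$$
By (2), (3) and (6),
$$\mathbb E_t\langle\rho_t,v\rangle\le\eta_t(\nu_a+\Delta)+8K\eta^2,\qquad x_t\mathbb E_tv_a^2\le72\eta^2,\qquad\mathbb E_tv_a\ge\eta_t\nu_a.$$

The last inequality improves when $x_t>2\eta$. In that case $\eta\le\pi_t(a)\le2x_t$, so $u_a\ge-2$ and $v_a\ge u_a+u_a^2/4$. The assumption on $R(a)$ gives $\mathbb E[Y_t^2\mid A_t=a]\ge1/16$, and thus $\mathbb E_tu_a^2\ge\eta^2/(32x_t)$. Altogether,
$$\mathbb E_tx^+\ge(1-C\eta\Delta)x_t+\frac{\eta^2}{128}\mathbb I\{x_t>2\eta\}.$$
Also $x^+-x_t=x_t(v_a-\langle\rho_t,v\rangle)/Z$, which gives $\mathbb E_t(x^+-x_t)^2\le C\eta^2x_t$.

Changing the learning rate raises all weights to the power $\lambda=\eta_{t+1}/\eta_t$ and renormalizes them. The new normalizer is at most $K^{1-\lambda}$, and removing other arms only decreases it. Therefore
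$$x_{t+1}\ge(x^+)^\lambda K^{\lambda-1}.\tag{8}$$
This is at least $rx^+$, where $r=K^{-2/T}\ge1-2\eta\Delta\ge1/2$. Take $\zeta_t=r(x^+-\mathbb E_tx^+)$. ■

**Proof of Theorem 1** Let $Q=\beta n_T/\Delta$, where $\beta$ is a small absolute constant. We first bound the probability of
$$\mathcal E=\Big\{a\in\mathcal A_T,\ \sum_{T/2<t\le T}x_t\le Q\Big\}.$$

Stop the martingale $\sum_{t>T/2}\zeta_t$ just before the first round in which $a$ is inactive or the running sum of $x_t$ exceeds $Q$. Both conditions are known before the round is played. The stopped martingale has variance at most $C\eta^2Q$. By Kolmogorov's inequality, with probability at least $1-\alpha/3$ it stays within $C\eta\sqrt{Q/\alpha}$ of zero.

By Lemma 2, with probability at least $1-\alpha/3$, at most $T/8$ rounds of $(T/2,T]$ have $a$ active and $x_t\le2\eta$.

Suppose that both of these events occur together with $\mathcal E$. Choose $s\in(7T/8,T]$ with $x_s\le8Q/T$. At least $T/8$ rounds $t\in(T/2,s)$ have $x_t>2\eta$. Summing (7) over $t\in(T/2,s)$ yields
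$$\frac{8Q}T\ge\frac{\eta^2T}{2048}-C\eta\Delta Q-C\eta\sqrt{Q/\alpha}.$$
After division by $\eta^2T$, this reads
$$\frac{8\beta}{\Delta n_T}\ge\frac1{2048}-C\beta-C\sqrt{\frac\beta{\alpha\Delta n_T}}.$$
The inequality is false when $\beta$ is small and $C_\alpha$ in (4) is large. Thus $\mathbb P(\mathcal E)\le2\alpha/3$.

If $a\in\mathcal A_T$ and $\mathcal E$ fails, then $\sum_{t\le T}\pi_t(a)>Q/2$. The process $\exp\big((1-1/e)\sum_{s\le t}\pi_s(a)-N_t(a)\big)$ is a supermartingale, so
$$\mathbb P\Big\{\sum_{t\le T}\pi_t(a)>Q/2,\ N_T(a)<Q/4\Big\}\le e^{-Q/16}\le\alpha/3.$$
The theorem follows with $c=\beta/4$. ■

The remaining proof adapts the principle that a martingale bounded in $L^1$ cannot accumulate much quadratic variation [Austin, 1966; Burkholder, 1966].

**Proof of Lemma 2** Write $M_t=M_t(a)$. Lemma 6 gives $\mathbb E|M_T|\le C_1\Delta T$ for an absolute $C_1\ge1$. Put $L=2C_1\Delta T/\alpha$, so that $\eta L\ge1$. By Doob's inequality,
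$$\mathbb P\{\max_{t\le T}|M_t|>L\}\le\alpha/2.$$

The function $f(x)=\sqrt{L^2+x^2}$ is convex and 1-Lipschitz, and $f''\ge c/L$ on $[-2L,2L]$. For $|x|\le L$ and all $z$, it follows that
$$f(x+z)-f(x)-f'(x)z\ge c\min\{z^2/L,|z|\}.$$

Let $U$ count the rounds described in the lemma that also satisfy $|M_{t-1}|\le L$. In such a round, $p=\pi_t(a)\le2J\eta\le1/16$. Since $\mathbb E[|Y_t|\mid A_t=a]\ge1/4$, the event $\{A_t=a,\ |Y_t|\ge1/8\}$ has conditional probability at least $p/8$. On this event, $|M_t-M_{t-1}|\ge1/(8p)-1\ge1/(16p)$. Hence
$$\mathbb E_tf(M_t)-f(M_{t-1})\ge c\min\Big\{\frac1{pL},1\Big\}\ge\frac c{J\eta L}.$$
In all other rounds, the left side is nonnegative by convexity. Summing over the rounds gives
$$\mathbb EU\le CJ\eta L\,\mathbb E|M_T|\le CJ\Delta^2n_TT/\alpha.$$
By Markov's inequality and the upper bound on $n_T$, we have $\mathbb P\{U>\alpha T\}\le\alpha/2$. ■

### 4.2. Comparison with Other Regret Bounds

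Take $K-1$ arms with mean $1/2$ and gap $\Delta\le c/\ln K$. At the end of the window (4), the expected regret of EXP3 is $\Omega(K/\Delta^2)$, while that of UCB1 is $O(K\ln(K/\Delta)/\Delta)$. For fixed $K$, the two therefore differ by a factor of almost $1/\Delta$ within the initial phase. This is a statement about small gaps. It does not contradict the experiments of Seldin et al. [2012a] at $\Delta=0.1$ and $\Delta=0.01$.

Seldin and Lugosi [2017] bound the expected regret of EXP3++ by
$$O\Big(\sum_{a:\Delta_a>0}\frac{(\ln t)^2}{\Delta_a}\Big)+\tilde O\Big(\sum_{a:\Delta_a>0}\frac K{\Delta_a^3}\Big).$$
By Theorem 1, the second term cannot be made $o(H)$, whatever gap estimator is used. Their estimator starts by playing each arm once. This shifts each score by at most one, which adds a constant in Lemma 6 and changes nothing else in the proof.

Algorithms based on unweighted averages have high-probability total regret of order $\sum_a\Delta_a^{-1}$, up to logarithms [Even-Dar et al., 2006; Abbasi-Yadkori et al., 2011]. With full information, exponential weights with a decreasing rate has regret $O((\ln K)/\Delta_{\min})$ [Mourtada and Gaïffas, 2019]. Tsallis-INF uses importance weighting and has regret $O(\sum_a(\ln t)/\Delta_a)$ when the best arm is unique [Zimmert and Seldin, 2021]. So neither Gibbs weights nor importance weighting alone forces the cost $H$. The lower bounds of Cesa-Bianchi et al. [2017] for Boltzmann exploration concern unweighted averages and a different mechanism.

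## 5. Discussion

The gap-dependent guarantee of Seldin et al. [2012a] does not extend to the learning rate of EXP3. In the regimes of Theorems 4 and 5, both kinds of elimination rule need a rate of order at most $1/\sqrt{t\ln(1/\delta)}$ to avoid regret of order $\Delta^{-2}$.

Our results cover rates $\gamma/\sqrt t$ with exploration no larger than the learning rate. Theorem 4 is asymptotic with $K$ fixed, and Theorem 5 treats two arms. For EXP3++ we proved only the lower bound.

## References

Y. Abbasi-Yadkori, D. Pál, and Cs. Szepesvári. Improved algorithms for linear stochastic bandits. In *NIPS*, 2011.

P. Auer, N. Cesa-Bianchi, and P. Fischer. Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 47, 2002a.

P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1), 2002b.

D. G. Austin. A sample function property of martingales. *Annals of Mathematical Statistics*, 37, 1966.

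S. Bubeck and N. Cesa-Bianchi. Regret analysis of stochastic and nonstochastic multi-armed bandit problems. *Foundations and Trends in Machine Learning*, 5(1), 2012.

D. L. Burkholder. Martingale transforms. *Annals of Mathematical Statistics*, 37, 1966.

N. Cesa-Bianchi, C. Gentile, G. Lugosi, and G. Neu. Boltzmann exploration done right. In *NIPS*, 2017.

E. Even-Dar, S. Mannor, and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 7, 2006.

D. A. Freedman. On tail probabilities for martingales. *Annals of Probability*, 3(1), 1975.

A. Garivier, P. Ménard, and G. Stoltz. Explore first, exploit next: The true shape of regret in bandit problems. *Mathematics of Operations Research*, 44(2), 2019.

S. Ito, T. Tsuchiya, and J. Honda. Nearly optimal best-of-both-worlds algorithms for online learning with feedback graphs. In *NeurIPS*, 2022.

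J. Mourtada and S. Gaïffas. On the optimality of the Hedge algorithm in the stochastic regime. *JMLR*, 20, 2019.

Y. Seldin and G. Lugosi. An improved parametrization and analysis of the EXP3++ algorithm for stochastic and adversarial bandits. In *COLT*, 2017.

Y. Seldin and A. Slivkins. One practical algorithm for both stochastic and adversarial bandits. In *ICML*, 2014.

Y. Seldin, Cs. Szepesvári, P. Auer, and Y. Abbasi-Yadkori. Evaluation and analysis of the performance of the EXP3 algorithm in stochastic environments. *JMLR Workshop and Conference Proceedings*, 24, 2012a.

Y. Seldin, N. Cesa-Bianchi, P. Auer, F. Laviolette, and J. Shawe-Taylor. PAC-Bayes-Bernstein inequality for martingales and its application to multiarmed bandits. *JMLR Workshop and Conference Proceedings*, 26, 2012b.

J. Zimmert and Y. Seldin. Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits. *JMLR*, 22, 2021.

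# Supplementary Material

All the appendices concern the reward form.

## Appendix A. Concentration of the Scores

We use the following inequality of Freedman [1975]. Suppose that a martingale $M$ starts at zero, has increments bounded by $b$ in absolute value, and has total conditional variance at most $v$. Then
$$\mathbb P\{\sup_t|M_t|\ge x\}\le2\exp\Big(-\frac{x^2}{2v+2bx}\Big).\tag{9}$$

**Lemma 8** *For any elimination rule, $z\ge1$ and $T\ge2$, with probability at least $1-CK\ln(KT/\gamma)e^{-cz/K}$,*
$$|M_s(a)|\le z\sqrt{V_t(a)}\qquad\text{for all }a\text{ and all }s\le t\le T\wedge\tau_a.$$

**Proof** We first show that $P=1/\pi_t(a)$ satisfies $P\le CK\sqrt{V_t(a)}$ for every active arm. If $\gamma\ge1/(2K)$, this follows from $P\le1/\varepsilon_t\le2K\sqrt t$ and $V_t(a)\ge t$.

Suppose that $\gamma<1/(2K)$. Then $\pi_s\ge\rho_s/2$ in all rounds, and the normalizer $Z$ from Lemma 7 is at most $1+9\varepsilon_s$. Inequality (8) holds in every round, and its right side is at least $\min\{x^+,1/K\}$. Hence $m_s=\min\{\rho_s(a),1/K\}$ satisfies $m_{s+1}\ge e^{-9\varepsilon_s}m_s$. In particular,
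$$2/P\ge m_t\ge e^{-18n_t}/K.$$
We may assume $P>2e^{18}K$, since otherwise the claim is immediate. Then $n_t>1$ and $P\le1/\varepsilon_t<t$. For $s\in(t-P/2,t]$ we have $\sum_{s\le r<t}\varepsilon_r\le1$, and therefore $m_s\le2e^9/P<1/K$. It follows that $\pi_s(a)\le C/P$ in these rounds, so $V_t(a)\ge cP^2$. This proves the claim.

For $v=1,2,4,\dots$, stop $M(a)$ just before $V_t(a)$ exceeds $v$. The stopped martingale has total conditional variance at most $v$ and increments at most $CK\sqrt v$. By (9), its absolute value exceeds $z\sqrt{v/2}$ with probability at most $2e^{-cz/K}$. Since $1\le V_t(a)\le KT^2/\gamma$, a union bound over $a$ and $v$ proves the case $s=t$. The general case follows because $V_t(a)$ increases with $t$. ■

## Appendix B. Proof of Theorem 3

Let $t\ge t_0$ and $a\ne a^*$. Apply (9) with $b=1/\varepsilon_t$ and $v=t/\varepsilon_t$. Outside an event of probability at most $4e^{-c\Delta_a^2n_t}$, both $|M_s(a)|$ and $|M_s(a^*)|$ are at most $\Delta_at/8$ for all $s\le t$. If both arms are active in round $t$, this gives
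$$\hat R_s(a^*)-\hat R_s(a)\ge\Delta_at/4\ \text{ for }s\in\{t-1,t\},\qquad\rho_t(a)\le e^{-\Delta_an_t/4}.\tag{10}$$

Write $D_t=\sum_a\rho_t(a)\Delta_a$, and let $\mathrm{Ent}$ denote Shannon entropy. For $t\le\tau_*$, consider the nonnegative potential
$$\Phi_t(x)=\frac1{\eta_t}\ln\sum_{b\in\mathcal A_t}e^{\eta_t(x(b)-x(a^*))}=\max_{\rho\text{ on }\mathcal A_t}\Big\{\langle\rho,x\rangle-x(a^*)+\frac{\mathrm{Ent}(\rho)}{\eta_t}\Big\}.$$

We bound the entropy by the regret itself, in the spirit of Zimmert and Seldin [2021] and Ito et al. [2022]. For $t\ge2$ we have $\eta_t^{-1}-\eta_{t-1}^{-1}\le1/n_t$. Two applications of the variational formula give
$$\Phi_t(\hat R_{t-1})-\Phi_{t-1}(\hat R_{t-1})\le\frac{\mathrm{Ent}(\rho_t)}{n_t}\le\frac{D_t}2+\frac1{n_t}\sum_{a\ne a^*}e^{-\Delta_an_t/2}.$$

For $x\in[0,1]$ and $u\in[0,\sqrt2]$, Taylor's theorem gives $\ln(1+x(e^u-1))\le xu+3x(1-x)u^2$. Therefore
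$$\mathbb E_t\Phi_t(\hat R_t)-\Phi_t(\hat R_{t-1})\le-D_t+3\eta_t\sum_{b\in\mathcal A_t}\frac{\rho_t(b)(1-\rho_t(b))}{\pi_t(b)}.$$
By (2), the last term sums to at most $CK\Lambda$ over $t<t_0$. For $t\ge t_0$ it is at most $C\sum_{a\ne a^*}\min\{\varepsilon_t,\rho_t(a)\}$. For the term $b=a^*$, this uses $1-\rho_t(a^*)=\sum_{a\ne a^*}\rho_t(a)$.

We have $\Phi_1(0)\le(K+1/\gamma)\ln K\le\Gamma$. Sum the two estimates up to $T\wedge\tau_*$, and use (10) together with $\min\{x,y\}\le\sqrt{xy}$. This yields
$$\mathbb E\sum_{t\le T\wedge\tau_*}D_t\le C\Gamma+C\sum_{a\ne a^*}\sum_{t\ge1}\Big(\frac{e^{-\Delta_an_t/2}}{n_t}+\frac{\gamma^2}{n_t}e^{-c\Delta_a^2n_t}+\frac{\gamma}{\sqrt{n_t}}e^{-\Delta_an_t/8}\Big).$$
The summands decrease in $t$, so we may compare with integrals and substitute $dt=2n\,dn/\gamma^2$. The three sums are at most $C\gamma^{-2}\Delta_a^{-1}$, $C\Delta_a^{-2}$ and $C\gamma^{-1}\Delta_a^{-3/2}$. The third bound is the geometric mean of the first two, so the total is at most $C\Gamma$.

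Exploration adds at most $\sum_a\Delta_a\,\mathbb E\sum_{t\le T\wedge\tau_a\wedge\tau_*}\varepsilon_t$ to the regret. This is at most $2n_T\sum_a\Delta_a$, which proves the first claim.

The right side of (1) is at most $\sqrt{2Bt/\varepsilon_t}$. Under the variance rule, (10) therefore removes $a$ once $n_t>32B/\Delta_a^2$. Hence
$$\mathbb E\sum_{t\le\tau_a\wedge\tau_*}\varepsilon_t\le C\Big(\Lambda+\frac B{\Delta_a^2}\Big)+4\sum_t\varepsilon_te^{-c\Delta_a^2n_t}\le C\Big(\Lambda+\frac B{\Delta_a^2}\Big).$$
Letting $T\to\infty$ proves the second claim. ■

## Appendix C. Proof of Theorem 4

All statements are made sufficiently far along the sequence. In both parts $\gamma^2B$ is bounded away from zero, so $B$ and $\gamma^{-2}$ are $o(1/\Delta_{\max})$.

Let $T^*=\lceil\Delta_{\min}^{-8}\rceil$, so that $n_{T^*}\Delta_{\min}^2/B\to\infty$. By Lemma 8 and (5), there is a sequence $\theta\to0$ such that the event
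$$G=\big\{|M_s(a)|\le\theta\sqrt{BV_t(a)}\ \text{ for all }a\text{ and }s\le t\le T^*\wedge\tau_a\big\}$$
has probability tending to one. We work on $G$.

**When an arm can be removed.** Suppose that $a$ is removed after round $t\le T^*$, with leader $b=\hat a_t$. Put
$$d=R(b)-R(a),\qquad W=V_t(a)+V_t(b),\qquad y=dn_t.$$
For every $s\le t$, the difference $\hat R_s(b)-\hat R_s(a)$ is within $2\theta\sqrt{BW}$ of $ds$. Rule (1) therefore implies
$$dt\ge(1-2\theta)\sqrt{BW}.\tag{11}$$
In particular $d>0$, so $a\ne a^*$. Also $t\ge B/(2d^2)\to\infty$, because $W\ge t$.

By (11), the error $2\theta\sqrt{BW}$ is at most $dt/8$. For all $s\in(t/2,t]$ we thus have $\hat R_{s-1}(b)-\hat R_{s-1}(a)\ge dt/4$, and so $\pi_s(a)\le e^{-y/4}+2n_t/t$. Consequently
$$W\ge\frac t6\min\{e^{y/4},\,t/n_t\}.$$
Substituting into (11) shows that
$$n_t\ge\frac B{12\Delta_a^2}\qquad\text{or}\qquad12y^2e^{-y/4}\ge\gamma^2B.\tag{12}$$
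We call the removal *late* if the first inequality holds.

Every suboptimal arm is removed by the end of round $T^*$. Indeed, an arm $a$ still active at $t=T^*$ trails $a^*$ by at least $\Delta_at-2\theta\sqrt{Bt/\varepsilon_t}$, and this exceeds $\sqrt{2Bt/\varepsilon_t}$. Thus $\tau_*=\infty$ on $G$. Theorem 3 gives $\mathbb E\,\mathrm{Reg}_{\tau_*}\le CH$, and Markov's inequality gives the upper bound in $\mathrm{Reg}_\infty\asymp H$.

**Late removals give the lower bound.** Suppose that all removals on $G$ are late. Let $T_a$ be the largest integer with $n_{T_a}\le1/(C_\alpha\Delta_a^2)$. Then $n_{T_a}\ge1/(2C_\alpha\Delta_a^2)$, condition (4) holds, and $a\in\mathcal A_{T_a}$ on $G$.

Let $\mathcal E_a$ be the exceptional event of Theorem 1 at time $T_a$. By Markov's inequality, $\sum_{a\ne a^*}\Delta_a^{-2}\mathbb I\{\mathcal E_a\}\le H/2$ with probability at least $1-2\alpha$. On the intersection of this event with $G$, we have $\mathrm{Reg}_\infty\ge cH/(4C_\alpha)$. Since $\alpha$ is arbitrary, $\mathrm{Reg}_\infty\asymp H$.

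**Part (a).** We have $\max_{y>0}12y^2e^{-y/4}=768/e^2<104$. By (12), every removal is late.

**Part (b).** Here $\gamma\to0$. Put $y_t=\Delta n_t$, fix $\bar y>0$, and consider the rounds with $y_t\le\bar y$. We claim that $\eta_{t+1}|M_t(a)|=o(1)$ uniformly over these rounds and their active arms.

Suppose inductively that $\eta_s|M_{s-1}(a)|\le1$ for all $s\le t$ and $a\in\mathcal A_s$. Then $\pi_s(a)\ge p_0=e^{-\bar y-2}/(2K)$, so $V_t(a)\le t/p_0$. On $G$ this gives
$$\eta_{t+1}|M_t(a)|\le\theta\sqrt{\gamma^2B/p_0}=o(1),$$
which completes the induction and proves the claim.

For an active $a\ne a^*$, it follows that
$$\frac1{\pi_s(a)}+\frac1{\pi_s(a^*)}=(1+e^{-y_s})(e^{y_s}+|\mathcal A_s|-1)+o(1).$$
Since $y_s=y_t\sqrt{s/t}$, summing over $s$ gives a Riemann sum. Uniformly over $t\ge B$ with $y_t\le\bar y$,
$$V_t(a)+V_t(a^*)\le t\,(w_K(y_t)+o(1)),\tag{13}$$
with equality if all arms are active in round $t$.

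If $\kappa<\kappa_K$, choose $\bar y$ with $\bar y^2>\kappa w_K(\bar y)$, and let $t$ be the last round with $y_t\le\bar y$. By the claim, the leader in this round is $a^*$. After multiplication by $\varepsilon_t$, the left side of (1) is $\bar y+o(1)$, and the right side is at most $\sqrt{\kappa w_K(\bar y)}+o(1)$. All remaining suboptimal arms are therefore removed, and
$$\mathrm{Reg}_\infty\le\Delta t\le\frac{\bar y^2}{\gamma^2\Delta}=O(B/\Delta).$$

If $\kappa>\kappa_K$, choose $\bar y$ so that $12y^2e^{-y/4}<\kappa/2$ for all $y>\bar y$. Consider the first removal, after round $t$. Since $d>0$, its leader is $a^*$ and $d=\Delta$. If it is not late, then $y_t\le\bar y$ by (12). Now (11) and equality in (13) give
$$y_t^2\ge(\kappa-o(1))\,w_K(y_t),$$
which contradicts $\kappa>\kappa_K$. So the first removal is late, and hence so are all the others. ■

## Appendix D. Proof of Theorem 5

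Let arm 1 be the best arm. Let $X_t=\hat R_t(1)-\hat R_t(2)$ in a run without elimination. The actual run agrees with this one until the first time $|X_t|>h_t$.

Fix a large absolute constant $D$ and put
$$\ell_t=t/\sqrt{n_t},\qquad s_0=\lceil D^2/\gamma^2\rceil,\qquad s_j=2^js_0.$$
Let $T=s_m$ be the last $s_j$ with $n_{s_j}\le1/(D\Delta^2)$. It exists for small $\Delta$, and $m\le4\log_2(1/\Delta)$.

**The best arm can trail for a long time.** Define
$$E=\{X_t\le0\text{ for }t\le s_0,\ \text{ and }X_t\le-\ell_t\text{ for }s_0\le t\le T\}.$$
We show that $\mathbb P(E)\ge\Delta^{C'}e^{-C'/\gamma^2}$, where $C'$ depends only on $D$.

With probability at least $4^{-s_0}$, each of the first $s_0$ rounds plays arm 2 and receives reward 1. In that case $X_{s_0}\le-s_0\le-4\ell_{s_0}$.

Now condition on any history up to $s=s_j$, with $j<m$, for which $X_s\le-4\ell_s$. Consider
$$S=\{X_t\le-2\ell_s\text{ for }s\le t\le2s,\ \text{ and }X_{2s}\le-8\ell_s\}.$$
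Since $\ell_{2s}\le2\ell_s$, this event meets the requirement of $E$ on the current block and gives the starting condition for the next one.

Let $\mathbb Q$ be the law under which arm 1 has mean $1/2-8/\sqrt{n_s}\ge1/4$ during the block. Under $\mathbb Q$, the process $X$ has constant drift totaling $-8\ell_s$. Its martingale part has variance at most $s/\varepsilon_{2s}=\sqrt2\,\ell_s^2$. By Kolmogorov's inequality, that part stays within $2\ell_s$ of zero with probability at least $1/2$. Hence $\mathbb Q(S)\ge1/2$.

Stop the block as soon as $X_t>-2\ell_s$. The event $S$ is determined by the stopped history. In each round of that history, $\pi_t(1)\le\varepsilon_s+e^{-\sqrt{n_s}}$. Each play of arm 1 contributes at most $C(\Delta+8/\sqrt{n_s})^2\le C/n_s$ to the relative entropy. By the chain rule, the laws of the stopped history satisfy
$$\mathrm{KL}(\mathbb Q\|\mathbb P)\le C\big(1+\gamma^{-2}n_se^{-\sqrt{n_s}}\big).$$

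Data processing gives $\mathbb Q(S)\ln(1/\mathbb P(S))\le\mathrm{KL}(\mathbb Q\|\mathbb P)+\ln2$ [see Garivier et al., 2019]. The conditional probability of $S$ is therefore at least $\exp(-C-C\gamma^{-2}n_se^{-\sqrt{n_s}})$. The numbers $n_{s_j}$ grow geometrically, so $\sum_jn_{s_j}e^{-\sqrt{n_{s_j}}}\le C$. Multiplying over the blocks yields
$$\mathbb P(E)\ge4^{-s_0}e^{-Cm-C/\gamma^2}\ge\Delta^{C'}e^{-C'/\gamma^2}.$$

With a large enough constant in the theorem, $\mathbb P(E)>\delta$. If $h_t<\ell_t$ for some $t\in[s_0,T]$, the best arm would be removed on $E$. Consequently $h_t\ge\ell_t$ throughout $[s_0,T]$.

**The suboptimal arm survives.** Exchanging the arm labels changes the probability of a history of $s_0$ rounds by a factor of at most $2^{s_0}$. So arm 2 is removed by round $s_0$ with probability at most $2^{s_0}\delta\le1/8$.

The process $X_t=\Delta t+M_t(1)-M_t(2)$ is a submartingale. By Doob's inequality and Lemma 6, arm 2 is removed during $(s_0,T]$ with probability at most
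$$\sum_{j<m}\frac{\mathbb E|X_{2s_j}|}{\ell_{s_j}}\le C\sum_{j<m}\Big(\Delta\sqrt{n_{s_j}}+\frac1{\sqrt{n_{s_j}}}\Big)\le\frac C{\sqrt D}\le\frac18.$$
Thus arm 2 is active in round $T$ with probability at least $3/4$.

We have $1/(2D\Delta^2)\le n_T\le1/(D\Delta^2)$. For large $D$ and small $\Delta$, Theorem 1 therefore applies with $\alpha=1/4$. It gives $\mathrm{Reg}_T\ge c/\Delta^2$ with probability at least $1/2$. ■
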